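# PRODUCTION FRONTIERS FROM MISREPORTED OUTPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monotone production frontier with $p$ correctly observed inputs and an output recorded through an unknown error mechanism that does not fade as the sample grows. The errors may depend on the true output, but not otherwise on the inputs. Suppose first that the true value is the most likely record by a fixed margin, as happens under arbitrary errors of probability at most $\epsilon<1/2$. Suppose also that the frontier is Lipschitz with slope bounded below, and that the output density jumps at the frontier and varies regularly with the inputs. We then estimate the full frontier, on an interior set of inputs, at the rate $n^{-1/(p+1)}$ that the Free Disposal Hull achieves on clean data. This holds at almost every point and in $L^r$ for $r\le p+1$. For larger $r$ the minimax rate is $n^{-(1+1/r)/(p+2)}$. Suppose next that the mechanism is merely injective, so that no record need be correct. We assume that the observed inputs extend down to zero, where nothing is produced, and impose continuity and a boundary condition that allows input-dependent half-normal or exponential inefficiency. The frontier is then identified exactly up to an increasing transformation, and its isoquants can be estimated consistently.

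## 1. INTRODUCTION

Efficiency analysis compares each firm with the best that the technology allows. With a vector $x$ of $p$ inputs and one output $y$, the feasible plans form the set

$$\Psi=\{(x,y)\mid 0\le y\le\varphi(x)\},$$

and free disposability makes the frontier $\varphi$ nondecreasing. Efficiency scores, substitution rates and returns to scale are all read off this function.

When the data lie in $\Psi$, the Free Disposal Hull (FDH) of Deprins, Simar, and Tulkens (1984) estimates $\varphi$ at the rate $n^{-1/(p+1)}$ under standard conditions, and this rate is optimal (Korostelev, Simar, and Tsybakov, 1995; Park, Simar, and Weiner, 2000). A single wrong record can ruin it. The usual remedy is a partial frontier, built from expected maxima (Cazals, Florens, and Simar, 2002) or from quantiles (Aragon, Daouia, and Thomas-Agnan, 2005). Daouia, Florens, and Simar (2021) reduce the problem at each $x$ to the scalar variable $Y\mathbb 1(X\le x)$. They obtain a monotone partial frontier and correct its bias to reach the full one. They end by asking what can be done when the output carries noise.

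The existing answers have three limitations. First, trimming does not recover the frontier when a fixed proportion of the records is wrong (Proposition 1 below). Unrestricted contamination leads only to bounds (Horowitz and Manski, 1995).

Second, nonparametric work on noisy boundaries relies mainly on noise that is additive, possibly after taking logarithms. Its law is known in Goldenshluger and Tsybakov (2004), normal in Kneip, Simar, and Van Keilegom (2015), symmetric in Florens, Simar, and Van Keilegom (2020), and small in Hall and Simar (2002). Capitao-Miniconi, Gassiat, and Lehéricy (2023) allow an unknown additive law with independent blocks, and Ben-Moshe and Genesove (2025) use panel data. For a single variable seen through a class of nonadditive kernels, Qi (2026) finds that the tail index is identified and the tail scale is not.

Third, general errors in an outcome have been handled by Abrevaya and Hausman (1999) and Breunig and Martin (2021), who identify a regression function up to an increasing transformation. Their errors preserve order on average, and their disturbance is independent of the regressors, possibly given controls. In a frontier model, the last assumption prevents inefficiency from varying with the inputs.

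In this paper, the record $Z$ is produced from the true output $Y$ by an unknown mechanism that does not otherwise see the inputs. Our starting point is that the scalar reduction at one value of $x$ discards the information needed to undo such errors. A small increase in the inputs adds a thin layer of true outputs just under the frontier. Comparing input levels therefore reveals what the mechanism does to that layer.

Our first result assumes that the true value is the most likely record by a fixed margin. The wrong records may have atoms, be unbounded, or form false frontiers of their own. We require a Lipschitz frontier with slope bounded below, and a density that jumps at the frontier and is regular in the inputs. Given bounds on the constants in these conditions, we estimate the full frontier on an interior box at the FDH rate, in $L^r$ for $r\le p+1$ and at almost every point. We also determine the minimax rate for every finite $r$, over classes wide enough to contain a linear benchmark. Comparing adjacent windows is a classical device in edge detection (Müller, 1992; Korostelev and Tsybakov, 1993), but here the background has no regularity at all.

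Our second result assumes only that different output distributions give different record distributions. The record may be a noisy revenue figure or a count, and it need not increase with output. We require the no-free-lunch axiom with inputs observed down to zero, continuity, and a boundary condition on inefficiency. Then $\varphi(x)\le\varphi(x')$ exactly when the law of the record at $x$ is a signed mixture of its laws along the ray from $0$ to $x'$. This identifies the isoquants, which we estimate consistently under a Hölder condition. Injectivity is familiar from Hu and Schennach (2008). Moving supports and Volterra equations have served as identification tools in D'Haultfoeuille and Février (2015) and Hu, Schennach, and Shiu (2017). We use one record per firm, with no instrument and no validation sample. To our knowledge, both results are new.

Section 2 treats the full frontier and Section 3 the isoquants. Section 4 checks the conditions in familiar models, and Section 5 concludes. Proofs are in the Appendix.

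## 2. ROBUST ESTIMATION OF THE FULL FRONTIER

### 2.1. The Model with Misreported Outputs

The inputs $X$ take values in $[0,1]^p$ and have a density bounded below by $\underline f>0$. We write $\mathbf 1=(1,\dots,1)$ and $\|x\|=\max_j|x_j|$. The law $\mu_x$ of $Y$ given $X=x$ is carried by $[0,\varphi(x)]$ and has right endpoint $\varphi(x)$. The function $\varphi$ is continuous and nondecreasing.

We observe $n$ independent copies of $(X,Z)$, where $Z$ is real and is independent of $X$ given $Y$. Let $K(y,\cdot)$ be the law of $Z$ given $Y=y$. The law of $Z$ given $X=x$ is then

$$P_x=\mu_xK:=\int K(y,\cdot)\,\mu_x(dy). \tag{1}$$

The frontier, the laws $\mu_x$ and the kernel $K$ are all unknown.

### 2.2. Limits of Partial Frontiers

Put $\varphi_0(x)=1+p^{-1}\sum_jx_j$. Let $\mathcal U(c)$ be the design in which $X$ is uniform and $Y$ given $X$ is uniform on $[0,c\varphi_0(X)]$.

**PROPOSITION 1.** *Let $0<\epsilon<1/2$.*

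*(i) For each $x\in(0,1]^p$ there is a kernel with $K(y,\{y\})\ge1-\epsilon$ under which the law of $Z$ given $X\le x$ in $\mathcal U(1)$ equals its law in the error-free design $\mathcal U(1/(1-\epsilon))$.*

*(ii) If the wrong records may depend freely on $X$, the joint laws of $(X,Z)$ in these two designs can be made equal, with the same error probability.*

*(iii) With error probability $1/2$, the designs $\mathcal U(1)$ and $\mathcal U(2)$ can have the same law of $(X,Z)$ within model (1).*

By (i), no estimator computed only from the records of the firms with $X_i\le x$ is consistent for $\varphi(x)$ in both designs. This covers FDH, expected maximum and quantile frontiers, with or without bias correction, whenever the trimming is deterministic or chosen from those records. Parts (ii) and (iii) explain the restrictions that we place on the errors.

### 2.3. A Multiscale Frontier Estimator

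**Condition $\mathcal K(\kappa,\delta)$:** For some $\kappa,\delta>0$, every $y\in[0,\varphi(\mathbf 1)]$, and every interval $I$ of length at most $\delta$ that does not contain $y$,

$$K(y,\{y\})\ge K(y,I)+\kappa.$$

If the error probability never exceeds $\epsilon<1/2$, the condition holds with $\kappa=1-2\epsilon$, whatever the wrong records are. It also holds when most records are wrong, provided that they are diffuse. If $K(y,\{y\})\ge\pi>0$ and the rest of $K(y,\cdot)$ has a density bounded by $D$, one may take $\kappa=\pi/2$ and $\delta\le\pi/(2D)$.

**Condition $\mathcal R$:** There are positive constants $c_1\le c_2$, $B$, $f_0$, $M$ and $L$ such that, with $\eta=\kappa c_1f_0$, the following hold on $[0,1]^p$.

(R1) $\delta\le\varphi\le B$, $|\varphi(x)-\varphi(x')|\le c_2\|x-x'\|$, and $\varphi(x+t\mathbf 1)-\varphi(x)\ge c_1t$ for $t\ge0$.

(R2) $\mu_x$ has a density $f(\cdot|x)$ that is at least $f_0$ on $[\varphi(x)-\delta,\varphi(x)]$. Moreover $f(y|x)\le\bar f(y)$, where $\int\bar f\le M$.

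(R3) For all $x,x'$,

$$\int_0^{\varphi(x)\wedge\varphi(x')}\big\{f(y|x)-e^{L\|x-x'\|}f(y|x')\big\}_+\,dy\le\frac{\eta}{24}\|x-x'\|.$$

The jump in (R2) is the standard case $\rho_x=p+1$ of Daouia et al. (2021). Condition (R3) holds if $\log f(y|x)$ is Lipschitz in $x$, and also more generally (Section 4.2). No smoothness in $y$ is needed. The cube may be any box of inputs on which the conditions hold, after rescaling.

We estimate $\varphi$ on $\mathcal X_0=[1/4,3/4]^p$. Set

$$J=\Big\lceil\frac{416LMc_2}{c_1\eta}\Big\rceil,\qquad R=(J+5)c_2,\qquad h_0=\min\Big\{\frac1{4(J+2)},\frac1{3L},\frac\delta{6c_2}\Big\}.$$

Let $h_k=2^{-k}h_0$, and let $k_n$ be the first $k\ge0$ with $h_k\le n^{-1/(p+1)}$. The *windows* at scale $h$ are the intervals $[3c_2h\ell,\,3c_2h(\ell+2)]$, $\ell\in\mathbb Z$.

For $x\in\mathcal X_0$ and $|j|\le J$, put $x_j=x+jh\mathbf 1$ and consider the cubes

$$Q_j^-=x_j+[-h,0]^p,\qquad Q_j^+=x_j+[h,2h]^p.$$

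Let $\widehat P_j^\pm$ be the empirical law of the records of the firms with inputs in $Q_j^\pm$, or zero if there are none. The score of a window is

$$\widehat S_j(I)=\widehat P_j^+(I)-e^{3Lh}\widehat P_j^-(I). \tag{2}$$

For $k=0,\dots,k_n$ and $h=h_k$, proceed as follows.

1. If $k=0$, the candidates are the windows that meet $[0,B]$. Otherwise they are the windows whose centers lie within $3Rh$ of $\check\varphi_{k-1}(x)$.
2. For each $j$, select the candidate with the highest score $\widehat S_j$, taking the leftmost in case of ties.
3. Let $\check\varphi_k(x)$ be the median of the $2J+1$ selected centers.

The estimator is $\check\varphi=\check\varphi_{k_n}$.

The score looks for the window that gains most mass when the inputs increase. The factor $e^{3Lh}$ stops a heavy cluster of wrong records from winning. Such a cluster can still hide the true window, but only for a bounded number of shifts $j$, and the median removes those.

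### 2.4. Asymptotic Properties

Let $\mathcal M$ be the class of models satisfying $\mathcal K(\kappa,\delta)$ and $\mathcal R$ with given constants, including $\underline f$. Define

$$v_n(r)=\begin{cases}n^{-1/(p+1)},&1\le r\le p+1,\\ n^{-(1+1/r)/(p+2)},&p+1<r<\infty.\end{cases}$$

**THEOREM 1.** *Let $1\le r<\infty$. There is a constant $C$, depending only on $p$, $r$ and the constants of $\mathcal M$, such that in every model of $\mathcal M$:*

*(i) $\mathbb E\int_{\mathcal X_0}|\check\varphi(x)-\varphi(x)|^r\,dx\le C\,v_n(r)^r$;*

*(ii) $\mathbb E|\check\varphi(x)-\varphi(x)|^r\le C\,n^{-r/(p+2)}$ for every $x\in\mathcal X_0$.*

*(iii) Moreover, in every fixed model of $\mathcal M$, $\check\varphi(x)-\varphi(x)=O_p(n^{-1/(p+1)})$ for almost every $x\in\mathcal X_0$.*

The first two bounds cannot be improved.

**THEOREM 2.** *Suppose that $\kappa<1$, $\delta\le1$, $\underline f\le1$, $c_1,f_0\le1/2$, $c_2,L\ge3/2$ and $B,M\ge2$. For $1\le r<\infty$ there is $c>0$ such that, for all large $n$, every estimator $\widetilde\varphi$ and every $x\in\mathcal X_0$,*

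$$\sup_{\mathcal M}\mathbb E\int_{\mathcal X_0}|\widetilde\varphi-\varphi|^r\ge c\,v_n(r)^r,\qquad \sup_{\mathcal M}\mathbb E|\widetilde\varphi(x)-\varphi(x)|^r\ge c\,n^{-r/(p+2)}.$$

*This remains true if the estimator is told the kernel $K$.*

A fixed proportion of wrong records thus costs nothing in rate for integrated losses up to order $p+1$. The change at $r=p+1$ has a simple cause. The errors can pile up near one output level and blur the corresponding isoquant, but they cannot do so at many levels at once.

The estimator need not be monotone. Rearranging it increasingly in each coordinate in turn gives a nondecreasing function, without increasing its $L^r$ distance to any nondecreasing target (Chernozhukov, Fernández-Val, and Galichon, 2009). Theorem 1(i) therefore also holds for a monotone estimator.

## 3. ISOQUANT IDENTIFICATION PROBLEM

We now drop Conditions $\mathcal K$ and $\mathcal R$. The units of output then cannot be recovered, since replacing $Y$ by an increasing function of $Y$ merely changes the kernel. The question is whether the data still determine which input mixes can produce more than which others. It is mainly of interest for $p\ge2$.

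### 3.1. A Characterization of the Isoquants

We write $\|w\|_1$ for the total variation norm of a signed measure.

**Condition $\mathcal I$:** If $\nu$ is a finite signed measure on $[0,\varphi(\mathbf 1)]$ and $\nu K=0$, then $\nu=0$. The map $x\mapsto P_x$ is weakly continuous on $[0,1]^p$.

**Condition $\mathcal N$** (no free lunch)**:** $\varphi(0)=0$.

**Condition $\mathcal V$:** There are probability laws $\lambda_s$ on $[0,s]$, for $0<s\le\varphi(\mathbf 1)$, such that whenever $\varphi(x)>0$,

$$\mu_x=a(x)\Big\{\lambda_{\varphi(x)}-\int\lambda_s\,\pi_x(ds)\Big\}, \tag{3}$$

with $\pi_x$ a signed measure on $(0,\varphi(x)]$. For some constants $A\ge1$ and $\theta<1$, and some weight function $1\le\omega\le A$,

$$A^{-1}\le a(x)\le A,\qquad \int\omega(s)\,|\pi_x|(ds)\le\theta\,\omega(\varphi(x)).$$

All these objects are measurable in their arguments, and none is assumed known.

Condition $\mathcal V$ says that the firms on one isoquant share a leading shape $\lambda_s$. The correction may vary from one input mix to another. Section 4.2 gives primitive sufficient conditions.

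**THEOREM 3.** *Assume $\mathcal I$, $\mathcal N$ and $\mathcal V$.*

*(i) For all $x,x'\in[0,1]^p$, we have $\varphi(x)\le\varphi(x')$ if and only if*

$$P_x=\int_{[0,1]}P_{tx'}\,w(dt) \tag{4}$$

*for some finite signed measure $w$. In that case $w$ can be chosen with $\|w\|_1\le C_0:=A^3(1+\theta)/(1-\theta)$.*

*(ii) The frontiers of the models that satisfy these three conditions and give the same law of $(X,Z)$ are exactly the functions $G\circ\varphi$, with $G$ continuous, strictly increasing and $G(0)=0$.*

Relation (4) involves observable laws only, and the weights constructed in the proof do not depend on $K$. The isoquants are therefore identified, and so are the marginal rates of substitution where they exist. If $\varphi$ is homogeneous of known degree, it is identified up to scale, by the normalization discussed in Matzkin (1994).

Condition $\mathcal N$ does not supply a validation sample. Under additive noise, the smallest firms would reveal the whole error law. Here they reveal only $K(0,\cdot)$, which places almost no restriction on the errors of other firms. The condition cannot be dropped, as Section 4.3 shows.

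### 3.2. Estimating the Isoquants

Divide $[0,1]^p$ into cubes of side $1/\lceil n^{1/(p+2)}\rceil$. Let $\widehat P_x$ be the empirical law of the records in the cube containing $x$, or zero if it is empty. We measure distances with the kernel norm of Gretton et al. (2012),

$$\|\nu\|_*^2=\iint e^{-(z-z')^2/2}\,\nu(dz)\,\nu(dz').$$

For a sequence $\tau_n\to0$, define the cost of reproducing $x$ from the ray of $x'$ as

$$\widehat C(x|x')=\inf_w\Big\{\|w\|_1+\tau_n^{-1}\Big\|\widehat P_x-\int\widehat P_{tx'}\,w(dt)\Big\|_*\Big\}.$$

The ray meets finitely many cubes, so this is a finite convex program, of the square-root lasso type (Belloni, Chernozhukov, and Wang, 2011). We rank two input vectors by comparing the costs in the two directions, which avoids any knowledge of $C_0$. In particular, we place $x$ on the same isoquant as $\widehat t(x)\mathbf 1$, where

$$\widehat t(x)=\inf\big\{t\in[0,1]\ \big|\ t=1\text{ or }\widehat C(x|t\mathbf 1)\le\widehat C(t\mathbf 1|x)\big\}.$$

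**THEOREM 4.** *Assume $\mathcal I$, $\mathcal N$ and $\mathcal V$, and suppose that $x\mapsto P_x$ is Hölder continuous in $\|\cdot\|_*$ with some exponent $\gamma\in(0,1]$. Let $\tau_n\to0$ with $\tau_n^{-1}n^{-\gamma/(p+2)}\sqrt{\log n}\to0$; the choice $\tau_n=1/\log n$ works for every $\gamma$. Then, almost surely,*

$$\sup_{x\in[0,1]^p}\big|\varphi(\widehat t(x)\mathbf 1)-\varphi(x)\big|\to0.$$

If $\varphi\not\equiv0$ is homogeneous of degree $d>0$, then $\widehat t^{\,d}$ converges uniformly to $\varphi/\varphi(\mathbf 1)$. No rate can hold uniformly over injective kernels. Indeed, the kernel that reports $Y$ with probability $\pi$, and $-1$ otherwise, is injective for every $\pi>0$.

## 4. ILLUSTRATIONS

### 4.1. Error Mechanisms

**PROPOSITION 2.** *The kernel is injective in each of the following cases, where $V$ is independent of $Y$ and has any distribution: $Z=Y+V$; $Z=YV$ with $V>0$; $Z$ is Poisson with mean $Y$. An injective kernel remains injective if the record is then passed through a one-to-one measurable map. It also remains injective if the record is then altered by any kernel that changes each value with probability at most $\epsilon<1/2$.*

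### 4.2. Inefficiency Distributions

**PROPOSITION 3.** *Condition $\mathcal V$ holds in each of the following cases.*

*(i) $\mu_x$ depends on $x$ only through $\varphi(x)$.*

*(ii) $Y=\varphi(X)e^{-U}$, and $U$ given $X=x$ has a nonincreasing, absolutely continuous density $q_x$ on $[0,\infty)$. For some constants $\bar q,b>0$, we have $q_x(0)\le\bar q$ and $\int q_x\,\mathbb 1(-q_x'\ge bq_x)\ge2/3$.*

*(iii) For some $\alpha>-1$, the density of $\mu_x$ on $[0,\varphi(x)]$ is proportional to $(\varphi(x)-y)^\alpha g(x,y)$. Here $g(x,\varphi(x))=1$, and the derivatives of $g$ in $y$ up to order $\lfloor\alpha\rfloor+3$ are uniformly bounded.*

Case (i) covers both simulation designs of Daouia et al. (2021). Case (ii) covers half-normal and exponential inefficiency with any scale function bounded away from zero and infinity. Case (iii) allows the density to vanish, jump or explode at the frontier.

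**Example 1.** Let $\varphi(x)=\sqrt{x_1x_2}$, and let $U$ be exponential with rate $1+x_1$. Then

$$\mathbb E[Y|X=x]=\varphi(x)\frac{1+x_1}{2+x_1}.$$

The level curves of the regression are not the isoquants, even without errors. Theorem 3 recovers the isoquants from any record satisfying $\mathcal I$.

Turning to (R3), suppose that $|\log f(y|x)-\log f(y|x')|\le s(y)\|x-x'\|$ for $y\le\varphi(x)\wedge\varphi(x')$, with $\int s\bar f<\infty$. The integrand in (R3) is then at most $\|x-x'\|(s-L)_+\bar f$, so (R3) holds for large $L$. Under (R1), this covers half-normal and exponential $U$ with a positive Lipschitz scale function. There one may take $s(y)=C(1+\log^2y)$ and $\bar f(y)=Cy^{b-1}$ on $(0,B]$, for some $b>0$.

### 4.3. The Role of the No-Free-Lunch Axiom

**Example 2.** Let $p=2$, and let $V$ have a smooth density with compact support in $(1/2,3/2)$. For $u\in[0,1]$, let $s_u$ be the integral over $y\in[0,u]$ of the density of $(y+V)/3$. It is smooth, is supported in $(0,1)$, and has mass $u$. Let $\chi\ge0$ be a smooth function equal to $0$ on $[0,1]$ and to $1$ on $[2,3]$.

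In the first model, $\varphi(x)=2+x_1$, and $f(\cdot|x)$ is proportional to $s_{x_2}+\chi$ on $[0,\varphi(x)]$. The record is $Y$ if $Y\le2$, and $2+(Y-2+V)/3$ otherwise. Its density is proportional to

$$s_{x_2}(z)+\chi(z)\mathbb 1(1\le z\le2)+s_{x_1}(z-2).$$

In the second model, exchange $x_1$ and $x_2$, and then exchange the intervals $[0,1)$ and $[2,3)$ of the record by translation. The observed law is unchanged.

Both models satisfy $\mathcal V$, by Proposition 3(iii) with $\alpha=0$. Both satisfy $\mathcal I$, because outputs below and above $2$ give records in disjoint sets and the kernel is injective on each part. Yet the two frontiers are $2+x_1$ and $2+x_2$.

## 5. CONCLUSION

Errors that depend on the inputs only through the true output can be separated from the frontier by comparing input levels. Under Conditions $\mathcal K$ and $\mathcal R$, the full frontier is estimable at the error-free rate in $L^r$ for $r\le p+1$. Under Conditions $\mathcal I$, $\mathcal N$ and $\mathcal V$, the isoquants are identified even if no record is correct.

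Several questions remain. The estimator of Section 2 uses bounds on the class constants, and its own constants are conservative. We have not derived its limit law or studied it numerically. We do not know the weakest boundary condition under which Theorem 3 holds, and errors in the inputs lie outside our arguments.

## REFERENCES

Abrevaya, J. & J.A. Hausman (1999) Semiparametric estimation with mismeasured dependent variables: An application to duration models for unemployment spells. *Annales d'Économie et de Statistique* 55/56, 243–275.

Aragon, Y., A. Daouia & C. Thomas-Agnan (2005) Nonparametric frontier estimation: A conditional quantile-based approach. *Econometric Theory* 21, 358–389.

Belloni, A., V. Chernozhukov & L. Wang (2011) Square-root lasso: Pivotal recovery of sparse signals via conic programming. *Biometrika* 98, 791–806.

Ben-Moshe, D. & D. Genesove (2025) Assignment at the frontier: Identifying the frontier structural function and bounding mean deviations. arXiv:2504.19832.

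Breunig, C. & S. Martin (2021) Nonclassical measurement error in the outcome variable. arXiv:2009.12665.

Capitao-Miniconi, J., É. Gassiat & L. Lehéricy (2023) Support and distribution inference from noisy data. arXiv:2304.09452.

Cazals, C., J.P. Florens & L. Simar (2002) Nonparametric frontier estimation: A robust approach. *Journal of Econometrics* 106, 1–25.

Chernozhukov, V., I. Fernández-Val & A. Galichon (2009) Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96, 559–575.

Daouia, A., J.P. Florens & L. Simar (2021) Robustified expected maximum production frontiers. *Econometric Theory* 37, 346–387.

Deprins, D., L. Simar & H. Tulkens (1984) Measuring labor inefficiency in post offices. In M. Marchand, P. Pestieau & H. Tulkens (eds.), *The Performance of Public Enterprises*, pp. 243–267. North-Holland.

D'Haultfoeuille, X. & P. Février (2015) Identification of mixture models using support variations. *Journal of Econometrics* 189, 70–82.

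Florens, J.P., L. Simar & I. Van Keilegom (2020) Estimation of the boundary of a variable observed with symmetric error. *Journal of the American Statistical Association* 115, 425–441.

Goldenshluger, A. & A. Tsybakov (2004) Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters* 68, 39–49.

Gretton, A., K.M. Borgwardt, M.J. Rasch, B. Schölkopf & A. Smola (2012) A kernel two-sample test. *Journal of Machine Learning Research* 13, 723–773.

Hall, P. & L. Simar (2002) Estimating a changepoint, boundary, or frontier in the presence of observation error. *Journal of the American Statistical Association* 97, 523–534.

Horowitz, J.L. & C.F. Manski (1995) Identification and robustness with contaminated and corrupted data. *Econometrica* 63, 281–302.

Hu, Y. & S.M. Schennach (2008) Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 195–216.

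Hu, Y., S.M. Schennach & J.L. Shiu (2017) Injectivity of a class of integral operators with compactly supported kernels. *Journal of Econometrics* 200, 48–58.

Kneip, A., L. Simar & I. Van Keilegom (2015) Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics* 184, 379–393.

Korostelev, A.P., L. Simar & A.B. Tsybakov (1995) Efficient estimation of monotone boundaries. *Annals of Statistics* 23, 476–489.

Korostelev, A.P. & A.B. Tsybakov (1993) *Minimax Theory of Image Reconstruction*. Springer.

Matzkin, R.L. (1994) Restrictions of economic theory in nonparametric methods. In R.F. Engle & D.L. McFadden (eds.), *Handbook of Econometrics*, vol. 4. Elsevier.

Müller, H.G. (1992) Change-points in nonparametric regression analysis. *Annals of Statistics* 20, 737–761.

Park, B., L. Simar & C. Weiner (2000) The FDH estimator for productivity efficiency scores: Asymptotic properties. *Econometric Theory* 16, 855–877.

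Qi, J. (2026) Shape without scale: An identifiability dichotomy for a bounded tail observed through a non-additive measurement kernel. arXiv:2609.27384.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. Springer.

## Appendix: Proofs

**Proof of Proposition 1.** Let $\mu_u$ and $\mu_u'$ be the conditional laws in $\mathcal U(1)$ and $\mathcal U(1/(1-\epsilon))$. Then $\mu_u'=(1-\epsilon)\mu_u+\epsilon Q_u$, where $Q_u$ is uniform on $[\varphi_0(u),\varphi_0(u)/(1-\epsilon)]$. This proves (ii). For (i), take $K(y,\cdot)=(1-\epsilon)\delta_y+\epsilon\,\mathbb E[Q_X|X\le x]$. For (iii), report $Y$ or $2Y$ with equal probabilities in $\mathcal U(1)$, and $Y$ or $Y/2$ with equal probabilities in $\mathcal U(2)$. ■

We next prepare the proof of Theorem 1. Below, $c$ and $C$ denote positive constants that depend only on $p$, $r$ and the class. Define the measure $\Pi=\int\bar f(y)K(y,\cdot)\,dy$, the integral being over $[0,\varphi(\mathbf 1)]$. Its mass is at most $M$, and $P_u\le\Pi$ for every $u$.

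Fix $x\in\mathcal X_0$ and $h=h_k$. All the cubes $Q_j^\pm$ lie in $[0,1]^p$. Let $P_j^\pm$ be the law of $Z$ given $X\in Q_j^\pm$, and let $S_j$ be the population version of (2). The interval

$$W_j=[\varphi(x_j)-c_2h,\ \varphi(x_j)+2c_2h]$$

has length $3c_2h$, so it lies in some window $I_j^*$.

**LEMMA A.1.** *For at least $J+1$ of the indices $|j|\le J$, we have $S_j(I_j^*)\ge S_j(I)+\eta h/2$ for every window $I$ disjoint from $W_j$.*

**Proof.** Let $v\in Q_j^-$ and $v'\in Q_j^+$. Then $\|v-v'\|\le3h$. By (R1) and monotonicity, $[\varphi(v),\varphi(v')]\subset W_j$ and $c_1h\le\varphi(v')-\varphi(v)\le\delta$. Write $P_{v'}=F+\nu$, where

$$F=\int_0^{\varphi(v)}f(y|v')K(y,\cdot)\,dy,\qquad \nu=\int_{\varphi(v)}^{\varphi(v')}f(y|v')K(y,\cdot)\,dy.$$

Applying (R3) in both directions gives, for every window $I$,

$$e^{-3Lh}P_v(I)-\eta h/8\le F(I)\le e^{3Lh}P_v(I)+\eta h/8.$$

Since $3Lh\le1$, we have $e^{3Lh}-e^{-3Lh}\le8Lh$. Hence

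$$\nu(I)-8Lh\,\Pi(I)-\eta h/8\le P_{v'}(I)-e^{3Lh}P_v(I)\le\nu(I)+\eta h/8. \tag{A.1}$$

Now let $I$ be disjoint from $W_j$. Its length is $6c_2h\le\delta$. For $y\in[\varphi(v),\varphi(v')]$, Condition $\mathcal K$ gives $K(y,I_j^*)\ge K(y,\{y\})\ge K(y,I)+\kappa$. By (R2),

$$\nu(I_j^*)-\nu(I)\ge\kappa f_0c_1h=\eta h.$$

Combine this with (A.1), and average over $v$ and $v'$ drawn independently from the laws of $X$ given the two cubes. We obtain

$$S_j(I_j^*)-S_j(I)\ge3\eta h/4-8Lh\,\Pi(I_j^*).$$

The conclusion therefore holds for $j$ unless $\Pi(I_j^*)>\eta/(32L)$.

A point of $I_j^*$ is within $6c_2h$ of $\varphi(x_j)$, and the values $\varphi(x_j)$ are at least $c_1h$ apart. No point therefore belongs to $I_j^*$ for more than $13c_2/c_1$ indices $j$, and $\sum_j\Pi(I_j^*)\le13Mc_2/c_1$. The number of exceptional indices is at most $416LMc_2/(c_1\eta)\le J$. ■

**Proof of Theorem 1.** Put $R'=\max\{1,\,6R,\,B/h_0+6c_2\}$ and $D_h(z)=[z-R'h,z+R'h]$. Let $\Lambda$ be the sum of $\Pi$ and Lebesgue measure on $[-R'h_0,B+R'h_0]$. Then $\Lambda(\mathbb R)\le C$, and $\Lambda(D_h(z))\ge h$ for $z\in[0,B]$ and $h\le h_0$.

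*Step 1: one scale.* Say that step $k$ succeeds if $|\check\varphi_k(x)-\varphi(x)|\le Rh_k$. Write $h=h_k$. Any window that meets $W_j$ has its center within $(3+2+J)c_2h=Rh$ of $\varphi(x)$.

Suppose that $k=0$ or that step $k-1$ succeeded. Then every $I_j^*$ is a candidate, and every candidate lies in $D_h(\varphi(x))$. Let $E_k$ be the event that

$$|\widehat P_j^\pm(I)-P_j^\pm(I)|\le\eta h/16$$

for all $|j|\le J$, both signs, and all windows $I\subset D_h(\varphi(x))$. This is a nonrandom list of at most $C$ inequalities.

On $E_k$, each candidate's score is estimated with error at most $(1+e)\eta h/16<\eta h/4$. By Lemma A.1, at least $J+1$ selected windows then meet their $W_j$. Their centers, and hence the median, lie within $Rh$ of $\varphi(x)$. So step $k$ succeeds.

Each cube contains at least $n\underline fh^p/2$ observations, except with probability $\exp(-n\underline fh^p/8)$. Given this number, apply Bernstein's inequality, using $P_j^\pm(I)\le\Lambda(D_h(\varphi(x)))$ and $h\le\Lambda(D_h(\varphi(x)))$. This gives

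$$\mathbb P(E_k^c)\le C\exp\{-c\,t_k(\varphi(x))\},\qquad t_k(z):=\frac{nh_k^{p+2}}{\Lambda(D_{h_k}(z))}. \tag{A.2}$$

*Step 2: all scales.* Step $i\ge1$ moves the estimate by at most $3Rh_i$. If the first failure occurs at step $k$, the final error is thus at most $Ch_k$. If no step fails, it is at most $Rh_{k_n}$.

For $t\ge1$, let $H_t(z)$ be the largest $h_k$, $k\le k_n$, with $t_k(z)\le t$. It exists because $t_{k_n}(z)\le1$. Group the scales according to whether $t_k\le1$ or $2^{i-1}<t_k\le2^i$ for some $i\ge1$. Since the scales are geometric, (A.2) yields

$$\mathbb E|\check\varphi(x)-\varphi(x)|^r\le C\sum_{i\ge0}\exp(-c2^i)\,H_{2^i}(\varphi(x))^r. \tag{A.3}$$

Because $\Lambda$ has bounded mass,

$$H_t(z)\le(Ct/n)^{1/(p+2)}. \tag{A.4}$$

This proves (ii).

*Step 3: integration.* Fix $t$ and run through the scales $h=h_0,\dots,h_{k_n}$. At each scale, select a maximal set of points $z\in[0,B]$ with $H_t(z)=h$ whose intervals $D_h(z)$ are disjoint from one another and from those selected earlier. Call the selected points $z_m$ and their scales $b_m$.

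By maximality, every $z\in[0,B]$ satisfies $|z-z_m|\le2R'b_m$ and $H_t(z)\le b_m$ for some $m$. Therefore

$$\int_0^BH_t(z)^{p+1}dz\le4R'\sum_mb_m^{p+2}\le\frac{4R't}{n}\sum_m\Lambda(D_{b_m}(z_m))\le\frac{Ct}{n}. \tag{A.5}$$

By (R1), $\varphi$ increases at rate at least $c_1$ on every line parallel to $\mathbf 1$. By Fubini's theorem, the image under $\varphi$ of Lebesgue measure on $\mathcal X_0$ has a density bounded by $C$. Hence (A.5) also bounds $\int_{\mathcal X_0}H_t(\varphi(x))^{p+1}dx$, up to a constant.

For $r\le p+1$, Hölder's inequality gives $\int_{\mathcal X_0}H_t(\varphi(x))^rdx\le(Ct/n)^{r/(p+1)}$. For $r>p+1$, (A.4) and (A.5) give the bound $(Ct/n)^{(r+1)/(p+2)}$. Substitution in (A.3) proves (i).

Finally, $m(z)=\sup_h\Lambda(D_h(z))/h$ is finite for almost every $z$, by the Hardy–Littlewood maximal inequality for finite measures. It is therefore finite at $z=\varphi(x)$ for almost every $x\in\mathcal X_0$. At such points $H_t(z)\le(t\,m(z)/n)^{1/(p+1)}$, and (A.3) proves (iii). ■

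**Proof of Theorem 2.** Let $\beta(u)=(1/2-\|u\|)_+$. Take $N$ cubes of side $h$, with centers $u_m$ and disjoint interiors, in the interior of $[0,1]^p$. For $e\in\{0,1\}^N$, put

$$\varphi_e(x)=\varphi_0(x)+\frac h{2p}\sum_{m=1}^Ne_m\,\beta\Big(\frac{x-u_m}h\Big).$$

The perturbation is Lipschitz with constant $1/(2p)$. So $\varphi_e$ is nondecreasing, takes values in $[1,2]$, and satisfies (R1). Let $X$ be uniform, and let $Y$ be uniform on $[0,\varphi_e(X)]$. Then (R2) holds with $\bar f=\mathbb 1_{[0,2]}$, and the left side of (R3) vanishes.

Changing one coordinate of $e$ changes $\varphi_e$ by $ch^{r+p}$ in the $r$th power of the $L^r$ norm. Suppose that it changes the law of one observation by at most $1/(4n)$ in squared Hellinger distance. If the cubes lie in $\mathcal X_0$, Assouad's lemma (Tsybakov, 2009, Chap. 2) then bounds the maximal integrated risk below by $cNh^{r+p}$. We use this twice.

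First, let $Z=Y$, and take $N\ge ch^{-p}$ cubes in $\mathcal X_0$. The squared Hellinger distance is at most $Ch^{p+1}$. Taking $h$ a small multiple of $n^{-1/(p+1)}$ gives the lower bound $cn^{-r/(p+1)}$.

Second, fix $x^*\in\mathcal X_0$, and put $D=[\varphi_0(x^*)-h,\varphi_0(x^*)+h]$ and $\epsilon=(1-\kappa)/2$. Let $Z=Y$ with probability $1-\epsilon$, and let $Z$ be uniform on $D$ otherwise. Condition $\mathcal K$ holds. Use cubes centered at points $x^*+h\ell$, with $\ell\in\mathbb Z^p$ and $\sum_j\ell_j=0$. On these cubes, $\varphi_e(x)\in D$. The conditional density of $Z$ is

$$\frac{1-\epsilon}{\varphi_e(x)}\mathbb 1_{[0,\varphi_e(x)]}+\frac\epsilon{2h}\mathbb 1_D.$$

Compare two frontier values in $D$ that differ by at most $h$. Below both, the squared difference of the root densities is at most $Ch^2$. Between them, both densities are at least $\epsilon/(2h)$ and differ by at most $1$, so the squared difference of their roots is at most $h/(2\epsilon)$. Above both, the densities agree. Integrating over $z$ and over one cube bounds the squared Hellinger distance by $Ch^{p+2}$.

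Take $h$ a small multiple of $n^{-1/(p+2)}$. With $x^*=\mathbf 1/2$, there are $N\ge ch^{-(p-1)}$ such cubes in $\mathcal X_0$, which gives the lower bound $cn^{-(r+1)/(p+2)}$. The larger of the two lower bounds is of order $v_n(r)^r$.

With the single cube centered at an arbitrary $x^*\in\mathcal X_0$, the two frontiers differ by $h/(4p)$ at $x^*$. Le Cam's two-point bound gives the pointwise assertion. In each construction, all hypotheses share the same kernel. ■

**Proof of Theorem 3.** (i) Suppose that (4) holds. By (1) and injectivity, $\mu_x=\int\mu_{tx'}\,w(dt)$. Each $\mu_{tx'}$ is carried by $[0,\varphi(x')]$, so the same is true of $\mu_x$. Hence $\varphi(x)\le\varphi(x')$.

Conversely, suppose that $\varphi(x)\le\varphi(x')$. If $\varphi(x)=0$, then $\mu_x=\mu_0$ and we take $w=\delta_0$. Otherwise, for $s\in\mathcal S:=(0,\varphi(x')]$, put

$$t(s)=\min\{t\in[0,1]\mid\varphi(tx')=s\},\qquad \xi(s)=t(s)x'.$$

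The minimum exists by continuity and Condition $\mathcal N$. The map $t(\cdot)$ is increasing, hence measurable.

Define a signed kernel on $\mathcal S$ by $T(s,\cdot)=\pi_{\xi(s)}$. By (3),

$$\lambda_s-\int\lambda_u\,T(s,du)=\frac{\mu_{\xi(s)}}{a(\xi(s))},\qquad s\in\mathcal S. \tag{A.6}$$

Give the finite signed measures on $\mathcal S$ the complete norm $\|\sigma\|_\omega=\int\omega\,d|\sigma|$. Condition $\mathcal V$ gives $\|\sigma T\|_\omega\le\theta\|\sigma\|_\omega$.

The measure $\sigma_0=a(x)(\delta_{\varphi(x)}-\pi_x)$ is carried by $\mathcal S$, and $\|\sigma_0\|_\omega\le A^2(1+\theta)$. The series $\sigma=\sum_{k\ge0}\sigma_0T^k$ therefore converges, with

$$\sigma-\sigma T=\sigma_0,\qquad \|\sigma\|_\omega\le\frac{A^2(1+\theta)}{1-\theta}.$$

By (3), Fubini's theorem and (A.6),

$$\mu_x=\int\lambda_s\,\sigma_0(ds)=\int\lambda_s\,(\sigma-\sigma T)(ds)=\int\frac{\mu_{\xi(s)}}{a(\xi(s))}\,\sigma(ds).$$

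Let $w$ be the image of $\sigma(ds)/a(\xi(s))$ under $t(\cdot)$. Then $\|w\|_1\le C_0$, and applying $K$ to both sides gives (4).

(ii) Two models with the same law of $(X,Z)$ have the same $P_x$ for almost every $x$. By continuity, this holds for every $x$. By (i), their frontiers $\varphi$ and $\varphi'$ order all pairs of inputs in the same way. So $\varphi'=G\circ\varphi$, where $G$ is a strictly increasing map of $[0,\varphi(\mathbf 1)]$ onto $[0,\varphi'(\mathbf 1)]$. Such a map is continuous and fixes $0$.

Conversely, given $G$, take $G(Y)$ as the true output and $K(G^{-1}(\cdot),\cdot)$ as the kernel. The observed law is unchanged, and $\mathcal I$ and $\mathcal N$ persist. So does $\mathcal V$, once $\lambda_s$, $\pi_x$ and $\omega$ are transported by $G$. ■

**Proof of Theorem 4.** The quantity $\|\nu\|_*$ is the $L^2$ norm of the Fourier transform of $\nu$ with respect to the standard normal law. It is thus a Hilbert norm, bounded by $\|\nu\|_1$.

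Put $\Delta_n=\sup_x\|\widehat P_x-P_x\|_*$. Given that a cube contains $N$ observations, the distance between its empirical and population laws has mean at most $N^{-1/2}$. By McDiarmid's inequality, it exceeds $N^{-1/2}+u$ with probability at most $\exp(-Nu^2/2)$. There are $O(n)$ cubes, and almost surely each eventually contains at least $cn^{2/(p+2)}$ observations. Take $u^2=8\log n/N$. The Borel–Cantelli lemma and the Hölder condition give

$$\Delta_n=O\big(n^{-\gamma/(p+2)}\sqrt{\log n}\big)=o(\tau_n)\quad\text{almost surely.}$$

We work on this event. If $\varphi(x)\le\varphi(x')$, the measure from Theorem 3 gives

$$\widehat C(x|x')\le C_0+(1+C_0)\Delta_n/\tau_n\le C_0+1$$

for all large $n$, uniformly over such pairs.

Fix $\varepsilon>0$. We claim that, for all large $n$, $\widehat C(x'|x)>C_0+1$ whenever $\varphi(x')\ge\varphi(x)+\varepsilon$. If not, then along a subsequence there are such pairs $(x_n,x_n')$ and measures $w_n$ with $\|w_n\|_1\le C_0+2$ and

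$$\Big\|P_{x_n'}-\int P_{tx_n}\,w_n(dt)\Big\|_*\le(C_0+2)\tau_n+(C_0+3)\Delta_n\to0.$$

Pass to a further subsequence along which $x_n\to x$, $x_n'\to x'$, and $w_n\to w$ in the weak-star sense on $[0,1]$. At each frequency, the characteristic function of $P_u$ is uniformly continuous in $u$. The Fourier transforms of the displayed measures therefore converge pointwise and boundedly to that of $P_{x'}-\int P_{tx}\,w(dt)$. By dominated convergence, this measure is zero. Theorem 3 then gives $\varphi(x')\le\varphi(x)$, which contradicts $\varphi(x')\ge\varphi(x)+\varepsilon$.

So, for all large $n$ and every $x$, the set defining $\widehat t(x)$ contains every $t$ with $\varphi(t\mathbf 1)\ge\varphi(x)+\varepsilon$. It contains no $t$ with $\varphi(t\mathbf 1)\le\varphi(x)-\varepsilon$. By continuity, $|\varphi(\widehat t(x)\mathbf 1)-\varphi(x)|\le\varepsilon$. ■

**Proof of Proposition 2.** Let $\nu K=0$. In the additive case, the Fourier transform of $\nu$ vanishes near zero, where that of $V$ does not. It is entire, so $\nu=0$.

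In the multiplicative case, $\nu(\{0\})=\nu K(\{0\})=0$. The function $\zeta\mapsto\int_{y>0}y^\zeta\nu(dy)$ is analytic for $\operatorname{Re}\zeta>0$ and continuous up to the imaginary axis. It vanishes on a segment of that axis around zero, where $\mathbb EV^\zeta\ne0$. By the reflection principle it vanishes identically, so $\nu=0$.

In the Poisson case, all moments of $e^{-y}\nu(dy)$ vanish, and the Weierstrass theorem gives $\nu=0$.

A one-to-one measurable map of the real line has a measurable inverse on its range, so it preserves injectivity. Finally, a kernel $K'$ with $K'(z,\{z\})\ge1-\epsilon$ can be written as $(1-\epsilon)\delta_z+\epsilon K''(z,\cdot)$, with $K''$ a probability kernel. Hence $\|\nu K'\|_1\ge(1-2\epsilon)\|\nu\|_1$. ■

**Proof of Proposition 3.** (i) Let $\lambda_s$ be the common law on the isoquant of level $s$, and take $a=1$ and $\pi_x=0$.

(ii) Put $d_x=q_x'+bq_x$. Then $\int d_x=b-q_x(0)$. Also $d_x\le bq_x$, and $d_x>0$ only on a set of $q_x$-probability at most $1/3$. So $\int(d_x)_+\le b/3$, and

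$$\int|d_x|=2\int(d_x)_+-\int d_x\le q_x(0)-b/3.$$

In particular, $q_x(0)\ge b/3$. Solving the linear differential equation gives

$$q_x(u)=q_x(0)e^{-bu}+\int_0^ue^{-b(u-v)}d_x(v)\,dv.$$

Let $\lambda_s$ be the law of $se^{-E}$, with $E$ exponential of rate $b$. Then (3) holds with $a(x)=q_x(0)/b\in[1/3,\bar q/b]$, and with $\pi_x$ the image of $-d_x(v)\,dv/q_x(0)$ under $v\mapsto\varphi(x)e^{-v}$. We may take $\omega=1$ and $\theta=1-b/(3\bar q)$.

(iii) Write $t=\varphi(x)$, $N=\lfloor\alpha\rfloor+2$ and $\beta=N-\alpha-1\in(0,1]$. We have $g(x,t-v)=1+vg_1(v)$, where $g_1$ and its first $N$ derivatives are uniformly bounded. Let $I^\beta$ denote Riemann–Liouville integration of order $\beta$. A change of variable gives

$$I^\beta[v^{\alpha+1}g_1](v)=v^Ng_2(v),\qquad g_2(v)=\frac1{\Gamma(\beta)}\int_0^1(1-z)^{\beta-1}z^{\alpha+1}g_1(vz)\,dz.$$

The function $k=(v^Ng_2)^{(N)}/\Gamma(\alpha+1)$ is bounded by a constant $\bar k>0$ that does not depend on $x$. The lower-order derivatives of $v^Ng_2$ vanish at zero, so

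$$v^Ng_2=\Gamma(\alpha+1)I^Nk=\Gamma(\alpha+1)I^\beta I^{\alpha+1}k.$$

Since $I^\beta$ is injective, $v^{\alpha+1}g_1=\Gamma(\alpha+1)I^{\alpha+1}k$. In the original variable this reads

$$(t-y)^\alpha g(x,y)=(t-y)^\alpha+\int_y^t(s-y)^\alpha k(t-s)\,ds.$$

Let $\lambda_s$ have density proportional to $(s-y)^\alpha$ on $[0,s]$. Then (3) holds with

$$\pi_x(ds)=-(s/t)^{\alpha+1}k(t-s)\,ds,\qquad 1/a(x)=\int g(x,y)\,\lambda_t(dy).$$

The last integral is bounded above, because $g$ is. It is bounded away from zero, because $g\ge1/2$ within a fixed distance of the frontier and $t\le\varphi(\mathbf 1)$. Finally $|\pi_x|(ds)\le\bar k\,ds$, so we may take $\omega(s)=e^{2\bar ks}$ and $\theta=1/2$. ■
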